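\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tl}{\underline{\tau}}
\newcommand{\tu}{\bar\tau}

\title{An exact small gain threshold under i.i.d.\ link noise and delay jitter, with application to a biased min-consensus protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how random noise and delay interact in the biased min-consensus protocol for shortest paths. The link noise is i.i.d.\ in time, has atomless marginals and all exponential moments, and may be correlated across links. Delays and update gaps are bounded and independent of the noise. Consider first a finite graph whose non-source nodes, at least three in number, form a connected subgraph, with zero-mean additive noise that may make weights negative. We prove that the protocol is stochastically stable under all delays if and only if a spectral small gain condition holds, that is, if and only if the noise amplitude is at most an explicit $s_*$. When the delays range over $J$ consecutive values and the bound on update gaps is fixed, the worst-case critical amplitude is $s_*+(\chi+o(1))/\log^2J$, with explicit $\chi>0$. This is attained by independent uniform delays, and also by slowly drifting delays that never reorder messages. For positive bounded weights on a lattice with a half-space of sources, the same expansion gives the smallest slope of the distance estimates that delays can produce.
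\end{abstract}

\section{Introduction}
We give a necessary and sufficient condition for the biased min-consensus protocol with i.i.d.\ link noise to remain stable under all bounded delays chosen independently of the noise. When the condition narrowly fails, we find how much the delays must vary to destabilize the protocol.

In this protocol a node estimates its distance to a source set by minimizing, over its neighbors, the neighbor's estimate plus the link weight. Convergence under delay and asynchrony was studied in \cite{ZL}, ultimate bounds under bounded noise in \cite{MDB}, and asynchronous versions of such bounds in \cite{MBD}. Mo, Yu, Hou and Dasgupta \cite{MYHD} treat noise, delay and asynchrony together, and prove exponential input-to-state stability by a Razumikhin-type small gain theorem. In their estimate the delays slow the transient, but the noise gain stays bounded however large the delays are. These are worst-case results, whereas the noise simulated in \cite{MYHD} is random. This suggests a question: \emph{when the noise is random, is a slower transient still the only price of delay?}

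It is not. The protocol minimizes over paths in space and time. Varying delays let different paths see different noise samples, and so give the minimum more independent candidates. If no sample were ever shared, the candidates would form a multitype branching random walk, whose speed is classical \cite{Big}. Comparison with that walk gives a one-sided bound on the growth rate of max-plus recursions \cite{BK}. Related bounds for noisy max-consensus, in terms of the spectral radius of the graph, appear in \cite{MTS}. The sufficiency of our small gain condition in its strict form is a first moment bound of this kind. We prove that the bound is exact over delay schedules on a fixed graph, and we find the rate at which it is approached. Under the assumptions stated below, the results are as follows.

\begin{itemize}
\item On a finite graph, with additive noise of amplitude $s$ that may make weights negative, stability under all schedules is equivalent to $s\le s_*$. If the delays range over $J$ consecutive values, the worst-case threshold is $s_*+(\chi+o(1))/\log^2J$, whatever the minimum delay is (Theorem~\ref{thm:stab} and Corollary~\ref{cor:iff}).
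\item This threshold is attained by slowly drifting, order-preserving delays. In contrast, with synchronous updates, constant delays of any size leave a uniform margin above $s_*$ (Corollary~\ref{cor:const}).
\item If the weights are positive and bounded, as in \cite{MYHD}, the estimates cannot diverge and the effect appears as a bias. On a lattice with a half-space of sources, we determine the worst-case underestimate per unit distance to the same precision (Theorem~\ref{thm:bias}).
\end{itemize}

Corrections of order $\log^{-2}$ were predicted for fronts by Brunet and Derrida \cite{BD}. They were proved for branching random walk with selection by B\'erard and Gou\'er\'e \cite{BG}, using \cite{GHS,Pem}. A related max-plus recursion on a large complete graph is studied in \cite{CQR}. In those works the large parameter is the number of particles. Here the network is fixed, and the range of the delays plays that role. Our proofs use strip estimates in the manner of Mogul'skii \cite{Mog}, fractional moments with coarse graining as in \cite{CV}, and a tree search and restart argument in the spirit of \cite{Ald,Pem,BG}. Two features need further arguments. One bound must hold for every schedule, although paths with different numbers of hops can share noise. The other must hold for strongly correlated delays.

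Section~\ref{sec:not} fixes the model. Section~\ref{sec:main} proves the threshold for path costs, Section~\ref{sec:app} applies it to the protocol, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The lemmas are proved in the Appendix.

\subsection{Notations and Definitions}\label{sec:not}
Graphs are simple, undirected and of bounded degree. A \emph{link} is an ordered pair $(i,j)$ of neighbors, $\mathcal N(i)$ is the set of neighbors of $i$, and $\rho$ denotes the spectral radius. A family of random variables $R$ has \emph{exponential tails} if $\P(|R|>r)\le C_1e^{-r/C_1}$ for all $r\ge0$, with one constant $C_1$ for the whole family.

Let $\mathcal G=(N,E)$ have source set $S$. As in \cite{MYHD}, sources hold the value $0$, and for $i\notin S$ and $k\ge0$,
\begin{equation}\label{eq:prot}
\hat d_i(k+1)=
\begin{cases}
\displaystyle\min_{j\in\mathcal N(i)}\big\{\hat d_j(k-\tau_{ij}(k))+w_{ij}(k-\tau_{ij}(k))\big\},& i\in U(k+1),\\
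\hat d_i(k),&\text{otherwise.}
\end{cases}
\end{equation}
The initial state is $\hat d_i(k)=\hat d_i(0)\ge0$ for $k\le0$. The true distance from $i$ to $S$, computed with the nominal weights, is $d_i$.

\begin{definition}
A \emph{schedule} with parameters $(\tl,\tu,\delta)$, where $\tl\ge0$, consists of update sets $U(k)$ and delays $\tau_{ij}(k)\in\{\tl,\dots,\tu\}$, $k\in\Z$. The update sets are deterministic, and $U(k)\cup\dots\cup U(k+\delta)$ contains every node. The delays may be random, but are independent of the weights. The \emph{jitter} is $J=\tu-\tl+1$. We write $L=\log J$ and $\Delta_0=\tu+\delta+1$.
\end{definition}

\begin{definition}\label{def:two}
In the following two schedules the update sets are arbitrary, and both directions of an edge $e$ have the same delay $\tau_e(k)$.
\begin{itemize}
\item In a \emph{uniform schedule} the $\tau_e(k)$ are independent and uniform on $\{\tl,\dots,\tu\}$.
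\item In a \emph{drifting schedule}, defined for $J\ge10$, $\tau_e(k)=\tu-\lfloor g_e(k)\rfloor$. Here $\ell=\lfloor J/10\rfloor$, the grid values $g_e(n\ell)$ are independent and uniform on $[0,\ell L^{-6}]$, and $g_e$ is linear between grid points.
\end{itemize}
\end{definition}
Drifting delays satisfy $|\tau_e(k)-\tau_e(k')|\le1+L^{-6}|k-k'|$, and $k-\tau_e(k)$ is nondecreasing. Thus they vary slowly and never reorder messages.

\begin{definition}
A \emph{site} is a pair $v=(i,t)$ with $i\in U(t)$. The \emph{hop} from $v$ along $(i,j)$ has \emph{read time} $r=t-1-\tau_{ij}(t-1)$. It ends at $(j,t')$, where $t'$ is the last update time of $j$ with $t'\le r$. A \emph{path} $\gamma$ is a sequence of consecutive hops, possibly empty, and $\spn(\gamma)$ is its starting time minus its ending time.
\end{definition}
Paths from $(i,t)$ correspond one-to-one to walks from $i$. Since $t-\Delta_0\le t'\le r<t$, the read times along a path strictly decrease.

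Both applications fit the following setting. The links of a graph $H$ carry costs
\[
c_{ij}(k)=A_{ij}(k)+sB_{ij}(k),
\]
where $s>0$ is a parameter. The cost $c(\gamma)$ of a path is the sum of the costs of its hops at their read times.

\begin{assumption}\label{ass:main}
a) The nodes of $H$ have finitely many types. The outgoing links of two nodes of the same type can be matched so that matched links lead to the same type and have the same law of $(A,B)$. Balls of radius $n$ contain $O(n^q)$ nodes for some $q$, uniformly in the center.

b) The families $(A_{ij}(k),B_{ij}(k))_{(i,j)}$ are i.i.d.\ in $k$ and independent of the schedule. Each variable has all exponential moments, $A_{ij}(k)>0$, and $c_{ij}(k)$ is atomless for every $s>0$.

c) For types $p,p'$ and a node $i$ of type $p$, define the \emph{gain matrix} by
\[
M_{pp'}(\theta,s)=\sum_{j\in\mathcal N(i)\text{ of type }p'}\E\,e^{-\theta c_{ij}(0)}.
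\]
This matrix is irreducible, $\rho(M(0,s))>1$, and the supremum $s_*$ of the values of $s$ satisfying the \emph{small gain condition}
\begin{equation}\label{eq:sg}
\rho(M(\theta,s))\le1\quad\text{for some }\theta>0
\end{equation}
is finite.
\end{assumption}
No independence between different links at the same time is assumed.

\section{Small gain threshold and its converse}\label{sec:main}
Assumption~\ref{ass:main} holds throughout this section, and $\delta$ is fixed. Constants $C$ may change from line to line, but do not depend on $J$, $\tl$, the schedule or the site.

\subsection{The critical point and the tilted walk}
Put $\Lambda=\log\rho(M)$. This is an analytic function of $(\theta,s)$.

\begin{lemma}\label{lem:crit}
We have $s_*>0$, and for $s>0$ condition \eqref{eq:sg} holds exactly when $s\le s_*$. There is a unique $\theta_*>0$ with $\Lambda(\theta_*,s_*)=0$. At $(\theta_*,s_*)$ we have $\partial_\theta\Lambda=0$, $\partial_\theta^2\Lambda>0$ and $\partial_s\Lambda>0$.
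\end{lemma}
Define
\begin{equation}\label{eq:chi}
\sigma^2=\theta_*^2\,\partial_\theta^2\Lambda(\theta_*,s_*),\qquad
\chi=\frac{\pi^2\sigma^2}{2\,\partial_s\Lambda(\theta_*,s_*)}.
\end{equation}

Fix $x>0$ and let $s=s_*+x/L^2$ with $L$ large. By the implicit function theorem, $\Lambda(\cdot,s)$ has a minimizer $\theta$ that tends to $\theta_*$ as $L\to\infty$. The minimum $\varepsilon=\Lambda(\theta,s)$ satisfies
\begin{equation}\label{eq:eps}
\varepsilon L^2\longrightarrow\varepsilon_0:=\frac x\chi\cdot\frac{\pi^2\sigma^2}2.
\end{equation}
Write $y(\gamma)=\theta c(\gamma)$ for the scaled cost, and let $h$ be the right Perron vector of $M(\theta,s)$.

The \emph{tilted walk} $(p_n,X_n)$ has law $\hat\P$ and starts from $X_0=0$. From type $p$ it takes a link $(i,j)$ leading to type $p'$, with increment $z$, with probability
\[
e^{-\varepsilon}\,\frac{h_{p'}}{h_p}\,e^{-z}\,\P(\theta c_{ij}(0)\in dz).
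\]
Its stationary drift is $-\theta\partial_\theta\Lambda=0$, and its asymptotic variance is $\theta^2\partial_\theta^2\Lambda\to\sigma^2$. For a deterministic schedule the costs along any one path are independent. Hence, for $\phi\ge0$,
\begin{equation}\label{eq:m21}
\E\sum_{\gamma}\phi\big(y(\gamma_1),\dots,y(\gamma_n)\big)
=e^{\varepsilon n}\,\hat\E\Big[\frac{h_{p_0}}{h_{p_n}}e^{X_n}\phi(X_1,\dots,X_n)\Big].
\end{equation}
The sum is over the $n$-hop paths from a site of type $p_0$, and $\gamma_l$ consists of the first $l$ hops of $\gamma$. This is the usual many-to-one formula. The ratios of entries of $h$ lie in $[1/C,C]$.

\begin{lemma}\label{lem:strip}
Let $I=(-a,b)$ with $a,b>0$, let $\lambda_I=\pi^2\sigma^2/(2(a+b)^2)$, and let $T$ be the first $n$ with $X_n\notin LI$. The following hold for large $L$ and every initial type.

a) If $0<\lambda<\lambda_I$, then $\hat\P(T>n)\le Ce^{-\lambda n/L^2}$ for all $n$.

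b) If $\lambda>\lambda_I$, $I'\subset I$ is a nonempty open interval, and $m=\lceil\eta L^3\rceil$ with $\eta>0$ fixed, then $\hat\P(T>m,\ X_m\in LI')\ge e^{-\lambda m/L^2}$.
\end{lemma}

\subsection{A bound valid for every schedule}
\begin{theorem}\label{thm:low}
Let $0<x<\chi$. There is $J_0$, independent of $\tl$, with the following property. If $J\ge J_0$ and $0<s\le s_*+x/L^2$, then under every schedule
\begin{equation}\label{eq:low}
c(\gamma)\ge\kappa\spn(\gamma)-R_v\qquad\text{for every site $v$ and every path $\gamma$ from $v$.}
\end{equation}
Here $\kappa>0$ and the $R_v\ge0$ have exponential tails. The constants may depend on $s,\tl,\tu,\delta$, but not on the site or the schedule.
\end{theorem}

\begin{proof}
For $s'\le s$ we have $A+s'B\ge(s'/s)(A+sB)$, so we may take $s=s_*+x/L^2$. By conditioning, we may take the schedule deterministic. Choose $a>0$ and $b>1$ with $(a+b)^2x<\chi$, and then $\alpha\in(0,1)$ with $\alpha b>1$. For $I=(-a,b)$ we have $\varepsilon_0<\lambda_I$. Lemma~\ref{lem:strip}a) therefore gives $\mu>0$ with
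\begin{equation}\label{eq:dec}
e^{\varepsilon n}\,\hat\P(T>n)\le Ce^{-\mu n/L^2}.
\end{equation}

Put $m=\lceil L^4\rceil$. A \emph{piece} is a path that ends at the first hop at which its scaled cost leaves $LI$, or at hop $m$ if it has not left by then. Let $F(v,v')$ be the largest value of $e^{-\alpha y(\gamma)}$ over pieces from $v$ to $v'$, or $0$ if there is none. We claim that for large $J$,
\begin{equation}\label{eq:half}
\sum_{v'}\E F(v,v')\le\tfrac12\qquad\text{for every }v.
\end{equation}
There are three kinds of pieces.

First consider those with $y\ge bL$. The ending time of an $n$-hop path from $v$ takes at most $n(J+\delta)$ values. Hence
\begin{equation}\label{eq:count}
\#\{\text{sites within $m$ hops of }v\}\le L^CJ.
\end{equation}
Since $F$ counts each endpoint once, these pieces contribute at most $L^CJ^{1-\alpha b}$.

Next, by \eqref{eq:m21} and \eqref{eq:dec}, the pieces with $y\le-aL$ contribute at most
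\[
Ce^{-(1-\alpha)aL}\sum_{n\ge1}e^{\varepsilon n}\,\hat\P(T=n)\le CL^2J^{-(1-\alpha)a}.
\]
Finally, the pieces that stay in $LI$ for $m$ hops contribute at most
\[
Ce^{bL}e^{\varepsilon m}\,\hat\P(T>m)\le Ce^{bL-\mu L^2}.
\]
All three bounds tend to $0$, which proves \eqref{eq:half}.

Every path from $v=v_0$ splits into consecutive pieces, with endpoints $v_1,\dots,v_r$, and a remainder with fewer than $m$ hops and $y>-aL$. The variable $F(v_{l-1},v_l)$ depends only on costs at times in $[t_l,t_{l-1})$, where $t_l$ is the time of $v_l$. These intervals are disjoint, so for fixed endpoints the factors are independent. Summing over the endpoints and using \eqref{eq:half} gives
\[
\E\sup\{e^{-\alpha y(\gamma)}:\gamma\text{ has $r$ pieces}\}\le e^{aL}2^{-r}.
\]
Let $\Delta=m\Delta_0$. A path with span at least $n\Delta$ has at least $n$ pieces. Therefore
\[
W_v=\sum_{n\ge0}(3/2)^n\sup_{\spn(\gamma)\ge n\Delta}e^{-\alpha y(\gamma)}
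\]
satisfies $W_v\ge1$ and $\E W_v\le8e^{aL}$. Every path from $v$ obeys
\[
\alpha\theta\,c(\gamma)\ge\lfloor\spn(\gamma)/\Delta\rfloor\log(3/2)-\log W_v.
\]
By Markov's inequality $\log W_v$ has exponential tails, and \eqref{eq:low} follows.
\end{proof}

\subsection{The converse theorem}
The \emph{ideal tree} of a node has the walks from that node as its vertices. Each tree edge carries an independent cost with the law of the corresponding link. A \emph{search} inspects tree edges one at a time, choosing each from the costs seen so far. The first lemma finds a walk of negative cost with far fewer than $J$ inspections. The second shows that two given walks rarely share their last read time.

\begin{lemma}\label{lem:search}
Let $x>\chi$ and $s=s_*+x/L^2$. There is $\beta>0$ such that, for large $J$, every ideal tree admits a search with the following properties. It inspects at most $J^{1-\beta}$ edges, all on walks of at most $L^5$ hops with a common first link. With probability at least $1-CL^5J^{-\beta}$, it returns a fully inspected walk with $y\le-2$.
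\end{lemma}

For a uniform schedule let $\mathcal F_t$ be generated by the $\tau_e(k)$ with $k\ge t$. For a drifting schedule let it be generated by the grid values at points greater than $t-\ell$. In both cases $\mathcal F_t$ determines the delays at all times $k\ge t$.

\begin{lemma}\label{lem:coll}
Take a uniform or drifting schedule with $J$ large, a site $(i,t)$, and two distinct walks from $i$ of at most $L^5$ hops with the same first link. Given $\mathcal F_t$, the corresponding paths have the same last read time with probability at most $CL^{11}/J$.
\end{lemma}

\begin{theorem}\label{thm:up}
Let $x>\chi$. There is $J_0$, independent of $\tl$, with the following property. If $J\ge J_0$, $s\ge s_*+x/L^2$ and the schedule is uniform or drifting, then from every site $v$ there is almost surely an infinite path whose initial segments $\gamma$ all satisfy
\begin{equation}\label{eq:up}
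c(\gamma)\le-\kappa\spn(\gamma)+R_v.
\end{equation}
Here $\kappa$ and $R_v$ have the properties stated in Theorem~\ref{thm:low}.
\end{theorem}

\begin{proof}
For $s'\ge s$ we have $A+s'B\le(s'/s)(A+sB)$, so we may take $s=s_*+x/L^2$. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and the costs at times $k\ge t$.

\emph{Step 1: a path of negative cost.} Fix $v=(i,t)$ and run the search of Lemma~\ref{lem:search} from $i$. The schedule assigns to each tree edge a read time smaller than $t$. When the search inspects an edge, give it the true cost if no previously inspected edge has that read time. Otherwise give it an independent substitute with the same law.

Condition on $\mathcal H_t$, on all the randomness of the schedule, and on the earlier answers. The next answer then has the law prescribed by the ideal tree, because costs at different times are independent. Hence the record of the search has its ideal law and is \emph{independent of the schedule and of $\mathcal H_t$}. We may thus apply Lemma~\ref{lem:coll} to each pair formed by an edge of the returned walk and another inspected edge. Given $\mathcal H_t$, the returned walk contains a substitute with probability at most $L^5\cdot J^{1-\beta}\cdot CL^{11}/J$. So for large $J$,
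\begin{equation}\label{eq:succ}
\P\big(\text{some path from $v$ of at most $L^5$ hops has }y\le-2\ \big|\ \mathcal H_t\big)\ge1-J^{-\beta/2}.
\end{equation}

\emph{Step 2: a stage with negative mean.} Put $\Delta=\lceil L^5\rceil\Delta_0$. If some path from $v$ has $y\le-2$ and span at most $\Delta$, choose one of least span, breaking ties by a fixed rule. Otherwise follow a fixed infinite walk until the span first reaches at least $\Delta$. Call the chosen path the \emph{stage}, and its scaled cost $Y$. The event that the stage ends at time $t'$ lies in $\mathcal H_{t'}$, and on this event $\mathcal H_{t'}$ determines the stage and $Y$. Thus the ending time is a stopping time in reversed time.

Along the fixed walk, each hop has delay at least $\tu/2$ with conditional probability at least $1/2$. Also $\Delta\le2\lceil L^5\rceil\tu$ for large $J$. The number of hops that this walk needs therefore has conditional second moment at most $CL^{10}$. The same bound holds for its scaled cost, since costs are independent of delays. By \eqref{eq:succ} and the Cauchy--Schwarz inequality, for large $J$,
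\[
\E[Y\mid\mathcal H_t]\le-2(1-J^{-\beta/2})+CL^5J^{-\beta/4}\le-1.
\]

\emph{Step 3: concatenation.} Start each new stage where the previous one ended, and let $Y_l$ be the scaled cost of stage $l$. A stage has span at most $\Delta'=\Delta+\Delta_0$, and hence at most $\Delta'$ hops. Let $Y_l^*$ be the sum of $\theta|c_{ij}(k)|$ over the links within $\Delta'$ hops of the start of stage $l$ and over the $\Delta'$ times preceding that start. It bounds the absolute scaled cost of every initial segment of the stage.

Given the $\sigma$-field at the start of stage $l$, the mean of $Y_l$ is at most $-1$. By H\"older's inequality, the conditional mean of $e^{Y_l^*}$ is bounded by a constant depending on $\Delta'$. A second order expansion now gives $u\in(0,1)$ for which the conditional mean of $e^{uY_l}$ is at most $e^{-u/2}$. Consequently
\[
W_v=\sum_{l\ge1}\exp\big(u(Y_1+\dots+Y_{l-1}+Y_l^*+l/4)\big)\ge1
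\]
has mean bounded uniformly in $v$. An initial segment that ends during stage $l$ has span at most $l\Delta'$ and satisfies $y\le-l/4+u^{-1}\log W_v$. This proves \eqref{eq:up}.
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Preliminaries}
Let $i\notin S$ and $k>\delta$, and let $v=(i,t)$ be the last site of $i$ with $t\le k$, so that $t\ge k-\delta$. Call a path from $v$ in $\mathcal G$ \emph{complete} if it ends at its first site that belongs to a source or has time at most $0$. Iterating \eqref{eq:prot} gives
\begin{equation}\label{eq:path}
\hat d_i(k)=\min_{\gamma\text{ complete}}\big\{w(\gamma)+\hat d_{j(\gamma)}(0)\big\}.
\end{equation}
Here $w(\gamma)$ is the sum of the weights at the read times, and $j(\gamma)$ is the last node of $\gamma$.

\subsection{Stability analysis}
\begin{assumption}\label{ass:fin}
The graph $\mathcal G$ is finite and connected, and $S\neq\emptyset$. The subgraph $H$ induced by $N\setminus S$ is connected and has at least three nodes. The weights are $w_{ij}(k)=w_{ij}+s\xi_{ij}(k)$, with $w_{ij}>0$ and $s>0$. The vectors $\xi(k)$ are i.i.d., and their entries are atomless, have mean zero and have all exponential moments.
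\end{assumption}
The perturbed weights may be negative, as they are under additive Gaussian channel noise. Give each node of $H$ its own type, and put $A_{ij}=w_{ij}$ and $B_{ij}=\xi_{ij}$. The gain matrix is then
\[
M_{ij}(\theta,s)=e^{-\theta w_{ij}}\,\E\,e^{-\theta s\xi_{ij}(0)}\quad\text{for links of }H,
\]
with all other entries zero.

Assumption~\ref{ass:main} holds. Indeed, the adjacency matrix of $H$ has spectral radius $\lambda_H\ge\sqrt2$, so only $s_*<\infty$ needs proof. Choose $\mu>0$ with $\P(\xi_{ij}\le-\mu)\ge\mu$ on all links, and let $\bar w=\max w_{ij}$. Each nonzero entry of $M$ is at least $e^{-\theta\bar w}$ by Jensen's inequality, and is also at least $\mu e^{\theta(s\mu-\bar w)}$. The first bound gives $\rho(M)>1$ for $\theta<\bar w^{-1}\log\lambda_H$. The second gives it for all other $\theta$ once $s$ is large.

\begin{definition}
The protocol is \emph{stable} if there are $k_0$ and $C_1$ such that the following hold for $k\ge k_0$ and all nonnegative initial states. The errors $\hat d_i(k)-d_i$ have exponential tails, uniformly in $k$ and the initial state. Two solutions driven by the same noise and schedule differ at time $k$ with probability at most $C_1e^{-k/C_1}$.

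The protocol \emph{diverges} if $\limsup_k\hat d_i(k)/k<0$ almost surely, for all $i\notin S$ and every initial state.
\end{definition}

\begin{theorem}\label{thm:stab}
Suppose Assumption~\ref{ass:fin} holds. Fix $\delta$ and $\eta\in(0,\chi)$. For all sufficiently large $J$, and any $\tl$:

a) if $s\le s_*+(\chi-\eta)/\log^2J$, the protocol is stable under every schedule;

b) if $s\ge s_*+(\chi+\eta)/\log^2J$, it diverges under uniform schedules and under drifting schedules.
\end{theorem}

\begin{proof}
a) Let $k\ge k_0=|N|\Delta_0$, and let $v=(i,t)$ be as in \eqref{eq:path}. A fixed nominal shortest route from $i$ to $S$ gives a complete path. Hence $\hat d_i(k)\le d_i+Z$, where $Z$ is a sum of at most $|N|$ noise terms and has exponential tails.

For the lower bound, a complete path lying in $H$ has weight at least $-R_v$, by \eqref{eq:low}. Any other complete path is a path $\gamma$ in $H$ followed by one hop into $S$. That hop has read time $t-n$ with $1\le n\le\spn(\gamma)+\tu+1$. The total weight is thus at least
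\[
-R_v-\kappa(\tu+1)-\sup_{n\ge1}\Big(\max_{(j,j')}|w_{jj'}(t-n)|-\kappa n\Big).
\]
The supremum has exponential tails by a union bound. Initial values are nonnegative, so the errors have exponential tails.

Complete paths ending in $S$ contribute the same value to \eqref{eq:path} for all initial states. Every other complete path contributes at least $\kappa(k-\delta)-R_v$. Two solutions can therefore differ at node $i$ and time $k$ only if $\kappa(k-\delta)-R_v\le d_i+Z$. This event has probability exponentially small in $k$.

b) Stop the path of Theorem~\ref{thm:up} at its first site with time at most $0$. Then \eqref{eq:path} gives
\[
\hat d_i(k)\le-\kappa(k-\delta)+R_v+\max_j\hat d_j(0).
\]
By the Borel--Cantelli lemma, almost surely $R_v\le\sqrt k$ for all large $k$.
\end{proof}

\begin{corollary}\label{cor:iff}
Under Assumption~\ref{ass:fin}, the protocol is stable under every schedule, for all $\tl,\tu,\delta$, if and only if the small gain condition \eqref{eq:sg} holds. The equivalence remains true if only synchronous schedules with symmetric, order-preserving delays are allowed.
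\end{corollary}
\begin{proof}
By Lemma~\ref{lem:crit}, condition \eqref{eq:sg} means $s\le s_*$. In that case apply Theorem~\ref{thm:stab}a), after increasing $\tu$ if necessary. If $s>s_*$, apply part b) to a synchronous drifting schedule with large $J$.
\end{proof}

\begin{corollary}\label{cor:const}
Under Assumption~\ref{ass:fin} there is $s_1>s_*$ such that, for $s\le s_1$, the protocol with synchronous updates is stable for every choice of constant link delays $\tau_{ij}$.
\end{corollary}
\begin{proof}
The ending time of a path now depends only on how often it uses each link. So at most $|N|(m+1)^{2|E|}$ sites lie within $m$ hops of a given site, whatever the delays are. In the proof of Theorem~\ref{thm:low}, the relation between $J$ and the delays was used only in \eqref{eq:count}. That proof therefore applies to all constant delays, with $x=\chi/2$ and one fixed large value of the parameter $J=e^L$. Stability follows from \eqref{eq:low} as in Theorem~\ref{thm:stab}a).
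\end{proof}

\begin{remark}
Condition \eqref{eq:sg} has a Lyapunov interpretation. Fix a deterministic schedule and let $V_i(k)=\E e^{-\theta\hat d_i(k)}$. Since $w_{ij}(r)$ is independent of $\hat d_j(r)$, an updating node satisfies
\[
V_i(k+1)\le\sum_{j\in\mathcal N(i)\setminus S}M_{ij}V_j(k-\tau_{ij}(k))+\text{const}.
\]
When $\rho(M)<1$, the function $\max_iV_i/h_i$ thus obeys a dissipative Razumikhin inequality of the kind used in \cite{MYHD}. Corollary~\ref{cor:iff} shows that this test misses only the boundary value $s=s_*$.
\end{remark}

\subsection{The error under positive bounded weights}
\begin{assumption}\label{ass:lat}
The nodes are the points of $\Z^q$, $q\ge1$, and $S=\{i:i_1\le0\}$. The neighbors of $i$ are $i+z$, $z\in\mathcal Z$, where $\mathcal Z$ is finite and symmetric, omits $0$, and contains some $z$ with $z_1\ne0$. The families $(w_{ij}(k))_{(i,j)}$ are i.i.d.\ in $k$, with values in $[w_{\min},w_{\max}]\subset(0,\infty)$. The law of $w_{i,i+z}(k)$ is atomless and depends only on $\pm z$. Its mean is the nominal weight $w_z$.
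\end{assumption}
The true distances are $d_i=s_0i_1+O(1)$ for $i_1\ge1$, where $s_0=\min_{z_1<0}w_z/|z_1|$. Take $H=\mathcal G$ with a single type, and put $A_{ij}(k)=w_{ij}(k)$ and $B_{ij}=j_1-i_1$. The gain is now the scalar
\[
M(\theta,s)=\sum_{z\in\mathcal Z}e^{-\theta sz_1}\,\E\,e^{-\theta w_{0z}(0)}.
\]
For $s\ge s_0$, Jensen's inequality makes one term at least $1$, so $M>1$. Hence Assumption~\ref{ass:main} holds, and Lemma~\ref{lem:crit} gives $s_*<s_0$.

\begin{theorem}\label{thm:bias}
Suppose Assumption~\ref{ass:lat} holds. Fix $\delta$ and $\eta\in(0,\chi)$, and put $s^\pm=s_*+(\chi\pm\eta)/\log^2J$. Let $J$ be sufficiently large and $\tl$ arbitrary. For every node with $i_1=n\ge1$ and every $k>\delta+n\Delta_0w_{\max}/w_{\min}$,
\begin{align*}
\hat d_i(k)&\ge s^-n-R_{i,k}&&\text{under every schedule,}\\
\hat d_i(k)&\le s^+n+R_{i,k}&&\text{under uniform and drifting schedules,}
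\end{align*}
where the $R_{i,k}$ have exponential tails uniformly in $i$ and $k$.
\end{theorem}

\begin{proof}
Let $v$ be as in \eqref{eq:path}. By the choice of $k$, a path from $v$ that reaches time at most $0$ has more than $nw_{\max}/w_{\min}$ hops, and so has weight greater than $nw_{\max}$. A route of at most $n$ hops leads to $S$, so $\hat d_i(k)\le nw_{\max}$. The minimum in \eqref{eq:path} is therefore attained by a path ending in $S$.

For any path, $w(\gamma)=c(\gamma)+sD(\gamma)$, where $D(\gamma)$ is the decrease of the first coordinate. The minimizing path has $D\ge n$. Theorem~\ref{thm:low} with $s=s^-$ gives the first bound.

For the second, take $s=s^+$ and stop the path of Theorem~\ref{thm:up} when it becomes complete. Then $D\le n+\max|z_1|$, so its weight is at most $s^+(n+\max|z_1|)+R_v$. If it ends in $S$, its weight is at least $\hat d_i(k)$ by \eqref{eq:path}. Otherwise its weight exceeds $nw_{\max}\ge\hat d_i(k)$.
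\end{proof}

\section{Examples}\label{sec:ex}
\emph{Gaussian noise.} In Assumption~\ref{ass:fin} let $w_{ij}=1$, and let each $\xi_{ij}(k)$ be standard Gaussian. Then $\Lambda=\log\lambda_H-\theta+s^2\theta^2/2$. This gives $s_*=(2\log\lambda_H)^{-1/2}$, $\theta_*=s_*^{-2}$ and $\chi=\pi^2s_*/2$. The worst-case critical amplitude is
\[
\frac1{\sqrt{2\log\lambda_H}}\left(1+\frac{\pi^2+o(1)}{2\log^2J}\right).
\]
The leading relative correction depends neither on the graph nor on the correlations between links.

\emph{Noise common to all links.} In the same example let $\xi_{ij}(k)=\xi(k)$. With synchronous updates and no delay, every $n$-hop path from time $t$ costs $\sum_{r=1}^n(1+s\xi(t-r))$. This is a random walk with drift $1$, so \eqref{eq:low} holds with $\kappa=1/2$, and the protocol is stable for \emph{every} $s$. Without noise it converges under every schedule \cite{MYHD}. Yet for any $s>s_*$ it diverges under drifting delays with large $J$.

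\emph{Small bounded noise.} In Assumption~\ref{ass:lat} take $\Z^2$ with the eight offsets in $\{-1,0,1\}^2\setminus\{0\}$. Let the weights be uniform on $[0.99,1.01]$, the range simulated in \cite{MYHD}. Then $s_0=1$ and
\[
M(\theta,s)=(3e^{\theta s}+2+3e^{-\theta s})\,e^{-\theta}\,\frac{\sinh(0.01\theta)}{0.01\theta},
\]
which gives $s_*\approx0.99245$. Under uniform or drifting delays with large $J$, zero-mean noise thus causes about three quarters of the worst-case error of $0.01$ per hop. This holds even if all links carry the same noise. In that case the synchronous protocol without delay eventually returns, at distance $n$, a sum of $n$ i.i.d.\ weights. That estimate is unbiased, and its error has order $\sqrt n$ rather than $n$.

\section{Conclusion}\label{sec:con}
For i.i.d.\ link noise, variation of the delays can change both the stability region and the bias of the biased min-consensus protocol. In the two settings considered, a spectral small gain condition describes the worst case over all schedules exactly. That worst case is approached at the rate $\chi/\log^2J$, even by delays that drift slowly and preserve message order.

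The expansion is asymptotic, and we give no numerical value of $J_0$. The results do not cover noise that is correlated in time or schedules that react to the noise. These cases, and the next term of the expansion, are left open.

\section*{Appendix}
\noindent\textbf{Proof of Lemma~\ref{lem:crit}:}
The nonzero entries of $M$ are log-convex in $\theta$, so $\Lambda$ is convex in $\theta$ \cite{Kin}. The value $\Lambda(0,s)=\Lambda_0>0$ does not depend on $s$. Since $A>0$, we have $M(\theta,0)\to0$ as $\theta\to\infty$, and continuity gives $s_*>0$.

If $\theta>0$, $0<s'<s$ and $\theta'=\theta s/s'$, then $\theta'(A+s'B)>\theta(A+sB)$, so $\Lambda(\theta',s')<\Lambda(\theta,s)$. Hence $\inf_{\theta>0}\Lambda(\theta,s)<0$ for $0<s<s_*$. Moreover $\Lambda(\theta,s_*)\ge0$ for all $\theta>0$, since otherwise \eqref{eq:sg} would hold beyond $s_*$.

Consider closed sequences of types, with a choice of link at each step and independent costs at $s=s_*$. Suppose that every such cycle has nonnegative cost almost surely. By atomlessness the cost is then positive almost surely. So all cyclic products of entries of $M(\theta,s_*)$ tend to $0$ as $\theta\to\infty$. The non-leading coefficients of the characteristic polynomial tend to $0$ with them. Thus $\rho(M)\to0$, a contradiction. Some cycle therefore has negative cost with positive probability, and $\Lambda(\theta,s_*)\to\infty$.

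Choose $\theta_1>0$ with $\Lambda(\theta_1,s_*)>\Lambda_0$. By continuity and convexity, $\Lambda(\theta,s)>0$ for all $\theta\ge\theta_1$ and all $s$ near $s_*$. Letting $s\uparrow s_*$ and using compactness gives $\theta_*\in(0,\theta_1)$ with $\Lambda(\theta_*,s_*)=0$. This point is a minimum, so $\partial_\theta\Lambda=0$ there.

Form the tilted walk at $(\theta_*,s_*)$. Given its sequence of links, its increments are independent and nondegenerate. Its asymptotic variance $\theta_*^2\partial_\theta^2\Lambda$ is therefore positive, which also makes $\theta_*$ unique. Let $\bar A>0$ and $\bar B$ be the stationary means of $A$ and $B$ under the same tilt. Differentiating the Perron eigenvalue gives $0=\partial_\theta\Lambda=-\bar A-s_*\bar B$ and $\partial_s\Lambda=-\theta_*\bar B=\theta_*\bar A/s_*>0$.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:strip}:}
The transition matrices of the type chain converge to an irreducible matrix, and the increments have uniformly bounded fourth moments. Since the stationary drift is zero, the Poisson equation writes $X_n$ as a martingale plus a uniformly bounded term. The average conditional variance over the first $\lfloor tL^2\rfloor$ steps tends to $\sigma^2$ in probability, and the Lindeberg condition holds. By the martingale invariance principle \cite[Chapter 7]{EK}, $X_{\lfloor tL^2\rfloor}/L$ converges in law, as a process, to Brownian motion with variance $\sigma^2$.

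We use two consequences of the eigenfunction expansion for this Brownian motion killed outside $I$. From any starting point, it survives until time $t$ with probability at most $Ce^{-\lambda_It}$. From a compact subset of $I$, and for $t\ge1$, it survives and ends in a given open subinterval with probability at least $C^{-1}e^{-\lambda_It}$.

a) Choose $t_0$ with $Ce^{-\lambda_It_0}<e^{-\lambda t_0}/2$, and let $n_0=\lceil t_0L^2\rceil$. For large $L$, the walk stays in $LI$ for $n_0$ steps with probability at most $e^{-\lambda n_0/L^2}$, from every point of $LI$ and every type. This follows by applying the invariance principle along convergent sequences of rescaled starting points. Iterate using the Markov property.

b) Shrink $I'$ so that its closure lies in $I$. Choose $t_0\ge1$ such that $C^{-1}e^{-\lambda_It}\ge2e^{-\lambda t}$ for $t\ge t_0$. By the same compactness argument, the following holds for large $L$ and all $n\in[t_0L^2,3t_0L^2]$. From $0$ or from any point of $LI'$, the walk stays in $LI$ for $n$ steps and ends in $LI'$ with probability at least $e^{-\lambda n/L^2}$. Split the $m$ steps into blocks of such lengths and multiply.\qed

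\medskip\noindent\textbf{Proof of Lemma~\ref{lem:search}:}
Choose $b\in(0,1)$ with $b^2x>\chi$. Put $\beta=(1-b)/7$, $I=(-\beta,b)$ and $\lambda=\pi^2\sigma^2/(2b^2)$, so that $\lambda_I<\lambda<\varepsilon_0$. Choose $\eta>0$ with $\varepsilon_0\eta<\beta$, and then $\eta'$ with $0<\eta'<(\varepsilon_0-\lambda)\eta$. Let $m=\lceil\eta L^3\rceil$. For large $J$ we have $\varepsilon>0$ and $e^{\varepsilon m}\le J^\beta$.

From any vertex of the tree, call a continuation \emph{confined} if all its scaled partial costs lie in $LI$. Call it \emph{good} if it is confined, has $m$ hops, and has scaled cost in $(-\eta'L,-\eta'L/2)$. Let $Z$ count the good continuations, and $Z'$ the confined ones of at most $m$ hops. Formula \eqref{eq:m21} also holds on the ideal tree. Together with Lemma~\ref{lem:strip}b), it gives for large $J$
\[
\E Z\ge C^{-1}e^{\varepsilon m-\eta'L-\lambda m/L^2}\ge2,\qquad
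\E Z'\le Cm\,e^{\varepsilon m+bL}\le CmJ^{b+\beta}.
\]
By \eqref{eq:m21} again, a confined $n$-hop continuation of scaled cost $y$ has at most $Ce^{\varepsilon(m-n)-y}$ good extensions in expectation. Classify pairs of good continuations by their last common vertex. Distinct subtrees are independent, so
\[
\E Z^2\le C\sum_{n=0}^me^{\varepsilon n+2\varepsilon(m-n)}\,\hat\E[e^{-X_n};\,T>n]\le CmJ^{3\beta}.
\]

Put $K=\lceil J^{4\beta}\rceil$. Since $M(0,s)$ is irreducible with spectral radius above $1$, there are $K$ distinct walks with a common first link and a common length $n_0=O(L)$. Inspect them. By Markov's inequality, all have $y\le L^2$ except with probability at most $KC^{n_0}e^{-L^2}\le J^{-1}$.

Now perform $Q=\lceil L^{3/2}\rceil$ rounds. In each round, starting from each of the $K$ current vertices, inspect every edge leaving a confined continuation of fewer than $m$ hops. Keep the endpoints of $K$ good continuations as the new current vertices, and abort if there are fewer than $K$. The $K$ subtrees used in a round are disjoint and previously uninspected. By Chebyshev's inequality, a round aborts with probability at most $CmJ^{3\beta}/K\le CmJ^{-\beta}$.

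If no failure occurs, each final walk has $n_0+Qm\le L^5$ hops and satisfies $y\le L^2-Q\eta'L/2\le-2$. The expected number of inspections is at most
\[
Kn_0+CQKmJ^{b+\beta}\le CL^5J^{1-2\beta}.
\]
Abort also if the number of inspections is about to exceed $J^{1-\beta}$. By Markov's inequality and the preceding bounds, the total failure probability is at most $CL^5J^{-\beta}$.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:coll}:}
\emph{Uniform schedules.} The two walks form a subtree with at most $2L^5$ edges. Reveal the read times of these edges one by one, parents first. As long as the revealed read times are pairwise more than $\delta$ apart, the sites reached have distinct times, all smaller than $t$. The next delay is then an unrevealed uniform variable, independent of $\mathcal F_t$. So the probability that two read times ever come within $\delta$ of each other is at most $(2L^5)^2(2\delta+1)/J$.

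\emph{Drifting schedules.} Every hop lowers the time by at least $\tu+1-\ell\ge9\ell$. Two hops along the same edge, started $D$ time units apart, have read times at least $(1-L^{-6})D-1$ apart. Their ending times are at least $(1-L^{-6})D-1-\delta$ apart. After at most $L^5$ common edges, both gaps are still at least $D/2-(\delta+1)L^5$.

Write the two walks as sequences of undirected edges. These sequences are distinct. Delete their longest common suffix. If the original last read times agree, the shortened paths must end at most $2(\delta+1)L^5$ apart. For large $J$ this is impossible when one of them is empty. We may therefore assume that they have last edges $e\ne e'$. It suffices to bound the probability that their last read times differ by at most $D_0=2(\delta+1)L^5+\delta$.

Let $t_1,t_1'$ be the starting times of these last hops. On the event in question, $|t_1-t_1'|\le D_0+\ell L^{-6}\le\ell$. The two times cannot both equal $t$, because the walks share their first link and $e\ne e'$. Since each hop lowers the time by at least $9\ell$, both are at most $t-9\ell$.

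Fix such a pair $(t_1,t_1')$. If it occurs, all earlier hops of the two shortened paths start at times at least $t_1+8\ell$. The event that it occurs is thus determined by the grid values at points greater than $t_1+\ell$, and so is $\mathcal F_t$. Condition on these values and on $g_{e'}$. Then $g_e(t_1-1)$ is a convex combination of two independent uniform variables, so its density is at most $2L^6/\ell$. The two read times differ by at most $D_0$ only if it falls in a specified interval of length $2D_0+1$. Summing over the disjoint events indexed by $(t_1,t_1')$ gives the bound $2(2D_0+1)L^6/\ell\le CL^{11}/J$.\qed

\end{document}
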